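# Flatness-based tracking for a Timoshenko beam: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Gehring and Irscheid showed that their flatness-based controller, with gains of modulus less than one, achieves exponential tracking for a Timoshenko beam that has distinct wave speeds, one clamped end and one fully actuated end. This paper gives a short proof of their theorem. Unfolding the domain at the clamped end reduces the solution to one shift and one convolution, after which a geometric series replaces the input-dependent transformation into hyperbolic controller form and its inverse. The argument also yields well-posedness of the closed loop and a decay estimate in every $L^p$ norm.

## I. Introduction

For a flat system, tracking a trajectory amounts to assigning stable dynamics to the error of a flat output [4]. In the hyperbolic single-input case, a finite segment of this output can serve as the state. The resulting hyperbolic controller form (HCF) goes back to Russell [8] and underlies the feedback design in [10].

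With several inputs, controller forms become more involved (see, e.g., [3]). For the Timoshenko beam, Schmidt, Gehring and Irscheid [9] obtain an HCF that contains future values of the input, and they design a tracking controller for it. Their main result [9, Theorem 1] states that both the HCF state and the state of the beam converge exponentially to the reference. Its proof, the only one we know of, rests on an explicit transformation between these two states [9, Lemma 1]. That transformation splits the future of the flat output into a part stored in the state and a part determined by future inputs. Its two directions together involve ten auxiliary kernels and twelve integrals with case-dependent limits [9, (29), (30)].

The present paper proves the same theorem, for the same controller, without this transformation. Two observations make this possible. First, each incident wave and its reflection can be joined into one transport equation, so that one integration parametrizes all solutions. Second, the future of the flat output need not be split. In closed loop, the entire future of the first error component is controlled by its present segment through a geometric series. This one bound compares the state error with the output error in both directions.

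The controller, the flat output, the target error dynamics and the preliminary Volterra transformation are those of [9]. Joining the waves is the classical method of reflection, which appears for the fast component in [9, (30a)]. Cascades are integrated along characteristics for motion planning in [6, Section V], and hyperbolic systems are related to difference equations in [1]. The Volterra transformation originates in [6], [7], and the variant needed here is traced back to [7] in [5, Lemma 1]. To keep the paper self-contained, the Appendix proves what is needed about it by a condensed form of the method of [6], [7].

Section II states the problem, and Section III parametrizes the solutions. Section IV recalls the controller and proves the theorem.

*Notation:* Vectors in $\mathbb R^4$ are split into halves $x^-,x^+\in\mathbb R^2$, and matrices into the corresponding blocks $K^{--},K^{-+},K^{+-},K^{++}$. Upper and lower signs are read consistently. The $L^p$ norm over the relevant interval is $\|\cdot\|_p$. Identities between integrable functions hold almost everywhere, and $0^0=1$.

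## II. Problem statement

The displacement $w$ and rotation angle $\varphi$ of a Timoshenko beam obey
$$
\varrho S\,\partial_t^2w=\partial_z\big(\kappa(\partial_zw-\varphi)\big),\qquad
J\,\partial_t^2\varphi=\partial_z(EI\,\partial_z\varphi)+\kappa(\partial_zw-\varphi)
$$
for $z\in[0,1]$ and $t\ge0$. The end $z=0$ is clamped. The force and the moment at $z=1$ form the input $u(t)\in\mathbb R^2$. The theorem of [9] concerns this model in Riemann coordinates $x(z,t)\in\mathbb R^4$, which are scaled combinations of strains and velocities [9, (5)]:
$$
\begin{aligned}
\partial_tx&=L(z)\,\partial_zx+A(z)\,x,\\
x^+(0,t)&=-x^-(0,t),\qquad x^-(1,t)=x^+(1,t)+Bu(t).
\end{aligned}\tag{1}
$$
Here $L=\operatorname{diag}(\Lambda,-\Lambda)$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$. As in [9], we assume throughout that $\lambda_i\in C^1([0,1])$ with $\lambda_1>\lambda_2>0$, that $A$ is continuous with zero diagonal, and that $B$ is invertible. No other property of the beam is used. The travel times are
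$$
\phi_i(z)=\int_0^z\frac{\mathrm d\zeta}{\lambda_i(\zeta)},\qquad \tau_i=\phi_i(1),\qquad \tau_1<\tau_2 .
$$

Solutions are understood along characteristics (cf. [2]). They are continuous in $t$ with values in $L^1$, their boundary values and inputs are locally integrable, and each component satisfies its equation in integrated form along almost every characteristic. The last condition is equivalent to the equation holding in the sense of distributions.

The aim is to show that the controller of [9] drives the state exponentially to its reference. This is done in three steps:

1. The solutions of (1) are put in one-to-one correspondence with their flat outputs.
2. The closed-loop solutions are identified as those whose output errors satisfy two scalar difference equations.
3. The norm of the state error is compared with that of the output error.

## III. Flatness-based parametrization

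### A. Preliminary transformations

The controller is expressed in terms of the Volterra transformation
$$
\bar x=x-\mathcal Kx,\qquad (\mathcal Kf)(z)=\int_0^zK(z,\zeta)f(\zeta)\,\mathrm d\zeta. \tag{2}
$$
By a *kernel* we mean any bounded Borel function $K$ on $0\le\zeta\le z\le1$, with values in $\mathbb R^{4\times4}$, such that
$$
L(z)\,\partial_zK+\partial_\zeta\big(KL(\zeta)\big)=KA(\zeta), \tag{3a}
$$
$$
K(z,z)L(z)-L(z)K(z,z)=A(z), \tag{3b}
$$
$$
\pm\big(K^{\mp-}(z,0)+K^{\mp+}(z,0)\big)\Lambda(0)=A_0^\mp(z)=\begin{bmatrix}0&0\\a_0^\mp(z)&0\end{bmatrix}. \tag{3c}
$$
As usual, (3a) is read in integrated form along its characteristics. Condition (3c) prescribes six zero entries and defines the bounded functions $a_0^\mp$. These are the equations [9, (13)], with two arguments printed there as $z$ corrected to $\zeta$ (cf. [5, (14), (15)]).

**Lemma 1 (Volterra transformation).** *A kernel exists. For every kernel, $I-\mathcal K$ is bounded and boundedly invertible on $L^p$, $1\le p\le\infty$. It maps the solutions of (1) bijectively onto those of*
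$$
\begin{aligned}
\partial_t\bar x^\mp&=\pm\Lambda(z)\,\partial_z\bar x^\mp+A_0^\mp(z)\,\bar x^\mp(0,t),\\
\bar x^+(0,t)&=-\bar x^-(0,t),\qquad \bar x^-(1,t)=\bar u(t),
\end{aligned}\tag{4}
$$
*where the inputs are related by*
$$
u(t)=B^{-1}\big(\bar u(t)-x^+(1,t)+(\mathcal Kx)^-(1,t)\big). \tag{5}
$$

This known preliminary step is proved in the Appendix. From now on, fix any kernel.

We unfold (4) at the clamped end. Define $\xi_i(\cdot,t)$ on $[0,2\tau_i]$ and a bounded function $a$ on $[0,2\tau_2]$ by
$$
\xi_i\big(\tau_i\pm\phi_i(z),t\big)=\mp\bar x_i^\mp(z,t),\qquad
a\big(\tau_2\pm\phi_2(z)\big)=a_0^\mp(z). \tag{6}
$$
Since $\phi_i$ is a $C^1$ diffeomorphism, the map $\mathcal U:x(\cdot,t)\mapsto\xi(\cdot,t)$ is an isomorphism between the corresponding $L^p$ spaces. On the two halves of $[0,2\tau_i]$ we have $\partial_\tau=\pm\lambda_i\partial_z$. The boundary condition at $z=0$ says that the halves agree at $\tau=\tau_i$. Thus (4) is equivalent to
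$$
\partial_t\xi_1=\partial_\tau\xi_1,\qquad
\partial_t\xi_2=\partial_\tau\xi_2+a(\tau)\,\xi_1(\tau_1,t),\qquad
\xi_i(2\tau_i,t)=-\bar u_i(t). \tag{7}
$$

### B. Derivation of the parametrization

The flat output of [9] is $y(t)=\bar x^+(1,t)$, that is, $y_i(t)=\xi_i(0,t)$. For a locally integrable function $f$ on $[0,\infty)$, put
$$
\mathcal C[f](\tau)=\int_0^\tau a(\tau-\sigma)\,f(\tau_1+\sigma)\,\mathrm d\sigma,\qquad 0\le\tau\le2\tau_2 .
$$

**Lemma 2 (Parametrization).** *Every $y\in L^1_{\rm loc}([0,\infty))^2$ is the flat output of exactly one solution $(x,u)$ of (1). This solution is given by*
$$
\xi_1(\tau,t)=y_1(t+\tau),\qquad
\xi_2(\tau,t)=y_2(t+\tau)-\mathcal C[y_1(t+\cdot)](\tau). \tag{8}
$$

*Proof.* Integrate (7) along the line $\sigma\mapsto(\tau-\sigma,t+\sigma)$, $0\le\sigma\le\tau$. This gives the first formula. The source term of the second equation on this line is therefore $a(\tau-\sigma)y_1(t+\tau_1+\sigma)$, which gives the second formula.

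Conversely, define $\xi$ by (8) for a given $y$. It is continuous in $t$ with values in $L^1$, and $\xi_i(0,t)=y_i(t)$. On each line $\tau+t=s$, the function $\xi_1$ is constant and
$$
\xi_2(s-t,t)=y_2(s)-\int_t^s a(s-t')\,\xi_1(\tau_1,t')\,\mathrm dt'.
$$
Hence $\xi$ solves (7) with the input $\bar u_i=-\xi_i(2\tau_i,\cdot)$. ∎

As in [9], the HCF state is $\eta_i(\tau,t)=y_i(t+\tau)$, $\tau\in[0,2\tau_i]$.

*Remark 1.* Written out on the two halves of each interval, (8) is the state parametrization [9, (16)]. At $\tau=2\tau_i$ it is the input parametrization [9, (17)], which the boundary conditions of the HCF [9, (20)] restate. The solutions of that HCF are therefore exactly the functions $\eta$ considered here.

## IV. State feedback tracking controller

Let $y_{\rm r}\in L^1_{\rm loc}([0,\infty))^2$ be a reference. This includes the continuous transitions between stationary values used in [9]. Let $x_{\rm r}$ and $\eta_{\rm r}$ be the state and the HCF state that belong to $y_{\rm r}$ by Lemma 2.

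The controller [9, (22), (26)–(28)] has gains $\gamma_1,\gamma_2$. It uses the signals
$$
v_i(t)=y_{i,\rm r}(t+2\tau_i)-\gamma_i\big(\eta_i(0,t)-y_{i,\rm r}(t)\big) \tag{9}
$$
and a prediction $\hat y(\tau,t)$ of $y_1(t+\tau)$, defined recursively by
$$
\begin{aligned}
\hat y(\tau,t)&=\eta_1(\tau,t),&&0\le\tau\le2\tau_1,\\
\hat y(\tau+2\tau_1,t)&=y_{1,\rm r}(t+\tau+2\tau_1)-\gamma_1\big(\hat y(\tau,t)-y_{1,\rm r}(t+\tau)\big),&&\tau>0.
\end{aligned}\tag{10}
$$
The second line is the value that [9, (27), (28)] assign to $v_1(t+\tau)$. The control law is (5) together with
$$
\bar u_1(t)=-v_1(t),\qquad \bar u_2(t)=-v_2(t)+\mathcal C[\hat y(\cdot,t)](2\tau_2). \tag{11}
$$
It depends only on the reference and the present state, because $\eta_1=\xi_1$ and $\eta_2(0,t)=\xi_2(0,t)$.

*Remark 2.* To recognize (11) as [9, (22)], split the integral at $\sigma=\tau_1$:
$$
\mathcal C[\hat y(\cdot,t)](2\tau_2)=\int_{\tau_1}^{2\tau_1}a(\tau_1+2\tau_2-\tau)\,\eta_1(\tau,t)\,\mathrm d\tau+\int_0^{2\tau_2-\tau_1}a(2\tau_2-\tau_1-\tau)\,\hat y(\tau+2\tau_1,t)\,\mathrm d\tau .
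$$
In the notation of [9], $\bar a_0^\mp(s)=a(\tau_2\pm s)$. The two weights are thus $\bar a_0^-(\tau_1+\tau_2-\tau)$ and $\tilde a_0(\tau)$, as required.

The following theorem contains [9, Theorem 1].

**Theorem 1.** *Consider (1) under the assumptions of Section II, with the controller (5), (9)–(11) and $|\gamma_1|,|\gamma_2|<1$. For every initial state in $L^1$, the closed loop has exactly one solution. If $1\le p\le\infty$ and the initial error belongs to $L^p$, then for all $t\ge0$*
$$
\|(\eta-\eta_{\rm r})(\cdot,t)\|_p+\|(x-x_{\rm r})(\cdot,t)\|_p
\le c\,\max_{i=1,2}|\gamma_i|^{\lfloor t/(2\tau_i)\rfloor}\;\|(x-x_{\rm r})(\cdot,0)\|_p , \tag{12}
$$
*where $c$ is independent of $t$, the initial state and the reference. In particular, $\eta$ converges exponentially to $\eta_{\rm r}$, and $x$ to $x_{\rm r}$, in that norm.*

*Proof.* Parametrize the solutions of (1) by $y$, as in Lemma 2. Put $e=y-y_{\rm r}$ and $\tilde\xi=\mathcal U(x-x_{\rm r})$. By linearity, (8) also holds for the pair $(\tilde\xi,e)$.

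*Closed-loop solutions.* Evaluating (8) at $\tau=2\tau_i$ gives
$$
\bar u_1(t)=-y_1(t+2\tau_1),\qquad \bar u_2(t)=-y_2(t+2\tau_2)+\mathcal C[y_1(t+\cdot)](2\tau_2).
$$
Hence the first equation in (11) is equivalent to the case $i=1$ of
$$
e_i(t+2\tau_i)=-\gamma_i\,e_i(t),\qquad t\ge0. \tag{13}
$$
When it holds, $y_1(t+\cdot)$ satisfies the recursion (10), so it equals $\hat y(\cdot,t)$. The terms with $\mathcal C$ then cancel, and the second equation in (11) is equivalent to the case $i=2$. The closed-loop solutions are therefore exactly those satisfying (13).

By (8) at $t=0$, prescribing $\tilde\xi_1(\cdot,0)$ means prescribing $e_1$ on $(0,2\tau_1)$, and (13) extends it uniquely to $[0,\infty)$. With $e_1$ known, prescribing $\tilde\xi_2(\cdot,0)$ means prescribing $e_2$ on $(0,2\tau_2)$, and (13) again extends it uniquely. This proves existence and uniqueness.

*Decay.* Let
$$
N_i(t)=\|e_i\|_{L^p(t,\,t+2\tau_i)}=\|(\eta_i-\eta_{i,\rm r})(\cdot,t)\|_p .
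$$
As $t$ increases, each value that leaves the window is replaced by $-\gamma_i$ times itself. So $N_i$ is nonincreasing and $N_i(t+2\tau_i)=|\gamma_i|N_i(t)$, which gives
$$
N_i(t)\le|\gamma_i|^{\lfloor t/(2\tau_i)\rfloor}N_i(0). \tag{14}
$$
Summing (13) over consecutive windows and using Hölder's inequality, we also obtain, for every $\tau$,
$$
\big|\mathcal C[e_1(t+\cdot)](\tau)\big|\le\|a\|_\infty\int_t^\infty|e_1(s)|\,\mathrm ds
=\frac{\|a\|_\infty}{1-|\gamma_1|}\int_t^{t+2\tau_1}|e_1(s)|\,\mathrm ds\le c_1N_1(t).
$$
With $c_2=(2\tau_2)^{1/p}c_1$, formula (8) now yields, at every time,
$$
\|\tilde\xi_1\|_p=N_1,\qquad \|\tilde\xi_2\|_p\le N_2+c_2N_1,\qquad N_2\le\|\tilde\xi_2\|_p+c_2N_1 .
$$
Since $\mathcal U$ is an isomorphism, there is a constant $c_3$ such that
$$
c_3^{-1}\big(N_1(t)+N_2(t)\big)\le\|(x-x_{\rm r})(\cdot,t)\|_p\le c_3\big(N_1(t)+N_2(t)\big). \tag{15}
$$
Apply the upper bound at time $t$, then (14), then the lower bound at time $0$. This proves (12). ∎

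*Remark 3.* For $\gamma_1=\gamma_2=0$, estimate (12) gives $x=x_{\rm r}$ for $t\ge2\tau_2$. Otherwise it gives the decay rate $\min_i\,(2\tau_i)^{-1}\ln(1/|\gamma_i|)$, where a zero gain contributes $+\infty$. No larger rate holds for all initial states, because of the lower bound in (15) and the identity $N_i(2k\tau_i)=|\gamma_i|^kN_i(0)$, $k\in\mathbb N$.

## V. Concluding remarks

The tracking theorem of [9] follows from the single parametrization (8). Its value at the actuated end gives the error recursion, and that recursion bounds the only integral in (8). No explicit map between the beam state and the HCF state is needed. As in [9], wave speeds that coincide at some point are excluded. The question raised there, whether the beam admits an HCF without input predictions, is not addressed here.

## Appendix: Volterra transformation

This appendix proves Lemma 1. Write $L=\operatorname{diag}(\ell_1,\dots,\ell_4)$ and $M(z,\zeta)=K(z,\zeta)L(\zeta)$. Put $r_{ij}=\ell_j/\ell_i$, and let $j'$ be the index with $\ell_{j'}=-\ell_j$. Then (3) reads
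$$
\big(\ell_i(z)\partial_z+\ell_j(\zeta)\partial_\zeta\big)M_{ij}=\big(M\,(L^{-1}AL)(\zeta)\big)_{ij}, \tag{16a}
$$
$$
M_{ij}(z,z)=\frac{\ell_jA_{ij}}{\ell_j-\ell_i}(z)\quad\text{if } i\ne j, \tag{16b}
$$
$$
M_{ij}(z,0)=M_{ij'}(z,0)\quad\text{if } 0<r_{ij}\le1. \tag{16c}
$$

*Existence.* The artificial boundary condition at $z=1$ and the weight $\omega$ below follow [6], [7]. The rows decouple, so fix $i$ and let $\phi(z)=\int_0^z\mathrm ds/|\ell_i(s)|$. The characteristics of (16a) satisfy $\mathrm d\phi(\zeta)=r_{ij}(\zeta)\,\mathrm d\phi(z)$. To each point of the triangle and each $j$, attach a path along characteristics and a terminal value:

- If $r_{ij}<0$, move with decreasing $z$ to the diagonal and use (16b).
- If $0<r_{ij}\le1$, move with decreasing $z$. If $j\ne i$ and the diagonal is reached, use (16b). Otherwise the path reaches $\zeta=0$. There, switch to the index $j'$ by (16c) and continue as in the first case.
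- If $r_{ij}>1$, move with increasing $z$. If the diagonal is reached, use (16b). Otherwise stop at $z=1$ with the value $0$.

Integrating (16a) along these paths gives an equation $m=m_0+\mathcal Gm$ for the $i$-th row $m$ of $M$. Here $m_0$ collects the bounded terminal values. Each entry of $\mathcal Gm$ is bounded by the path integral of $C\max_k|m_k|$ with respect to $|\mathrm d\phi(z)|$, for a constant $C$.

Choose $\theta$ with $\max(\lambda_2/\lambda_1)<\theta<1$, and set $\omega=\phi(z)-\theta\phi(\zeta)$. The factor $1-\theta r_{ij}$ is positive in the first two cases. It is negative in the third, where $r_{ij}=\lambda_1/\lambda_2$. Hence there is $\delta>0$ such that, along every path,
$$
\mathrm d\omega=(1-\theta r_{ij})\,\mathrm d\phi(z)\le-\delta\,|\mathrm d\phi(z)| .
$$
On bounded Borel functions with the norm $\sup\mathrm e^{-\nu\omega}\max_k|m_k|$, the operator $\mathcal G$ therefore has norm at most $C/(\nu\delta)$. For large $\nu$ it is a contraction. The fixed point solves (16), because the remainder of a path is the path attached to its current point and index.

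*Invertibility.* The bound $\|\mathcal K^nf\|_\infty\le\|K\|_\infty^n\|f\|_1/(n-1)!$, $n\ge1$, shows that $\sum_{n\ge0}\mathcal K^n$ inverts $I-\mathcal K$ on every $L^p$.

*Equivalence of (1) and (4).* Let $K$ be any kernel and $f\in W^{1,1}(0,1)^4$. For fixed $i,j$, use the coordinates $\alpha=\int_0^z\mathrm ds/\ell_i(s)$ and $\beta=\int_0^\zeta\mathrm ds/\ell_j(s)$. The derivative in (16a) becomes $\partial_\alpha+\partial_\beta$, and the diagonal becomes a curve $\beta=b(\alpha)$ with $b'=\ell_i(z)/\ell_j(z)$. With $F(\alpha,\beta)=M_{ij}(z,\zeta)f_j(\zeta)$,
$$
\int_0^zK_{ij}f_j\,\mathrm d\zeta=\int_{-\alpha}^{b(\alpha)-\alpha}F(\alpha,\alpha+s)\,\mathrm ds .
$$
The integrand is absolutely continuous in $\alpha$, and both limits are monotone $C^1$ functions. By Fubini's theorem, the integral is absolutely continuous and obeys Leibniz's rule:
$$
\ell_i\frac{\mathrm d}{\mathrm dz}\int_0^zK_{ij}f_j\,\mathrm d\zeta
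=(\ell_i-\ell_j)K_{ij}(z,z)f_j(z)+M_{ij}(z,0)f_j(0)+\int_0^z\big((KA)_{ij}f_j+M_{ij}f_j'\big)\,\mathrm d\zeta .
$$
Sum over $j$ and use (3b). Then $\bar f=f-\mathcal Kf$ lies in $W^{1,1}$ and satisfies
$$
L\bar f'+M(\cdot,0)\bar f(0)=(I-\mathcal K)(Lf'+Af),\qquad \bar f(0)=f(0). \tag{17}
$$
Every $\bar f\in W^{1,1}$ arises in this way. Indeed, after applying $(I-\mathcal K)^{-1}$, (17) is a linear initial value problem for $f$, and (17) in turn determines $\bar f$ from $f$.

Under the boundary condition at $z=0$, (3c) turns $M(z,0)\bar x(0,t)$ into the source term of (4). Equation (5) matches the boundary conditions at $z=1$. Thus (17) proves the equivalence for solutions in $C^1([0,\infty);W^{1,1})$. Mollifying an arbitrary solution of either system in $t$ produces solutions of this class. They converge locally uniformly in $t$ with values in $L^1$, and their boundary values and inputs converge in $L^1_{\rm loc}$. Passing to the limit completes the proof. ∎
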